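\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\simplex}{\Delta_\Y}
\newcommand{\prop}[1]{\mathrm{prop}[#1]}
\newcommand{\risk}[1]{\underline{#1}}
\newcommand{\inprod}[2]{\langle #1, #2 \rangle}
\newcommand{\ones}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\title{An Elementary Proof of the Embedding Theorems\\ for Polyhedral Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finocchiaro, Frongillo, and Waggoner showed that discrete losses and polyhedral surrogates correspond to one another through embeddings, and that each such embedding admits a calibrated link.
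We prove these results directly from the definitions, in three short arguments that invoke no theorem of convex geometry.
The main step concerns the link.
If no target report were a good choice for some surrogate report, each would be ruled out by some label distribution, and a suitable mixture of these distributions would have no optimal report.
This argument also gives a linear regret bound whose constant, the number of target reports, is best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

A learning problem with finitely many possible predictions is usually solved by minimizing a convex surrogate loss over $\reals^d$ and converting the result to a prediction with a link function.
The procedure is sound when the surrogate and link are \emph{calibrated}: nearly optimal surrogate reports must link to optimal predictions.

Finocchiaro, Frongillo, and Waggoner~\cite{ffw19} developed a general theory for surrogates that are polyhedral, that is, convex and piecewise linear.
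Its central notion is an \emph{embedding}, a copy of the discrete target loss inside the surrogate that preserves loss values and optimality.
Their main results are the following.

\begin{theorem}[{\cite[Theorem 1]{ffw19}}]\label{thm:embed}
For each polyhedral loss there is a discrete loss that it embeds.
For each discrete loss there is a polyhedral loss that embeds it.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{ffw19}}]\label{thm:link}
If a polyhedral loss $L$ embeds a discrete loss $\ell$, then $(L,\psi)$ is calibrated with respect to $\ell$ for some link $\psi$.
\end{theorem}

We give short, self-contained proofs of both.
To find the loss that a surrogate embeds, we move along a line until one more pair of affine pieces is tied; to embed a given loss, we write down a sum of hinges (\S~\ref{sec:embed}).
To obtain the link, we show that every surrogate report has a target report whose regret is at most $k$ times its own under all label distributions at once, where $k$ is the number of target reports (\S~\ref{sec:link}).
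The proof of this last fact mixes $k$ distributions and compares the two losses at the mixture.

\paragraph{Related works.}
The proofs in~\cite{ffw19}, and in the expanded version~\cite{ffw24}, rest on several appendices of polyhedral geometry.
There, the first half of Theorem~\ref{thm:embed} uses power diagrams.
The second half uses conjugate duality and a facet analysis that recovers an embedding from equality of Bayes risks.
Theorem~\ref{thm:link} uses intersection properties of thickened optimal sets, followed by Hoffman's error bound.
None of these tools is needed here.

The shortest earlier route to Theorem~\ref{thm:link} that we know is the sufficient condition for calibration of Ramaswamy and Agarwal~\cite[\S~3]{ra16}, applied to the embedded points.
Their argument first uses a separating hyperplane to show that each surrogate loss vector dominates a convex combination of finitely many fixed ones.
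It then selects such a combination for every vector, and links to a report of large weight.
Cao, Bao, Feng, and An~\cite{cao25} use a largest-weight link to get a regret bound with constant $k$ for their convolutional Fenchel--Young losses.
Gopalan, Prabhakaran, and Tankala~\cite{gpt26} characterize the existence of such convex combinations, viewed as randomized rounding rules, in terms of Bayes risks.
The inequality in our Lemma~\ref{lem:safe} can also be reached along this route.
What we contribute is a direct proof, with no convex decomposition and no separation or minimax theorem.

Both arguments for Theorem~\ref{thm:embed} adapt familiar ideas.
Moving along a line is the textbook way to show that a linear program has an optimal basic solution~\cite[Chapter 2]{bt97}.
The sum of hinges is, up to a change of variables, the cost-sensitive loss of Lee, Lin, and Wahba~\cite{llw04}; Tan and Zhang~\cite{tz20} study the Bayes risks of losses of this kind.
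Equality of Bayes risks is the organizing idea of~\cite{ffw19}, and for 0-1 loss it appears in Duchi, Khosravi, and Ruan~\cite{dkr18}.

\section{Setting}\label{sec:setting}

We use the definitions of~\cite{ffw19}.

\subsection{Losses and Regret}

Fix a finite set $\Y$ of $n$ labels, and write $\simplex$ for the set of distributions on $\Y$.
A \emph{loss} on a nonempty set $\R$ of reports is a map $L:\R\to\reals^\Y_+$.
Its \emph{Bayes risk} and \emph{regret} at $p\in\simplex$ are
\[
\risk{L}(p)=\inf_{r\in\R}\inprod{p}{L(r)}~,
\qquad
R_L(r,p)=\inprod{p}{L(r)}-\risk{L}(p)~.
\]
Both are nonnegative.
A loss is \emph{discrete} if $\R$ is finite, and a \emph{surrogate} if $\R=\reals^d$.
A surrogate is \emph{polyhedral} if each coordinate $u\mapsto L(u)_y$ is a maximum of finitely many affine functions.
We write $L|_\Sc$ for the restriction of $L$ to $\Sc$, and $(t)_+=\max(t,0)$.

\subsection{Optimal Reports and Calibration}

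The set of optimal reports at $p$ is $\prop{L}(p)=\{r\in\R: R_L(r,p)=0\}$.
The loss is \emph{minimizable} if this set is nonempty for every $p$.
A set $\Sc\subseteq\R$ is \emph{representative} for $L$ if it meets $\prop{L}(p)$ for every $p$.
The whole report set of a discrete loss is always representative.

\begin{definition}[Calibration]
A surrogate $L$ and a link $\psi:\reals^d\to\R$ are \emph{calibrated} with respect to a discrete loss $\ell:\R\to\reals^\Y_+$ if, for every $p\in\simplex$,
\[
\inf\{R_L(u,p): u\in\reals^d,\ \psi(u)\notin\prop{\ell}(p)\}>0~,
\]
where $\inf\emptyset=+\infty$.
\end{definition}

\subsection{Embedding}

\begin{definition}[Embedding]\label{def:embed}
A minimizable surrogate $L$ \emph{embeds} a discrete loss $\ell$ if there are a representative set $\Sc$ for $\ell$ and an injection $\varphi:\Sc\to\reals^d$ such that, for all $r\in\Sc$ and $p\in\simplex$,
\[
\text{\emph{(i)}}\ \ L(\varphi(r))=\ell(r)~,
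\qquad
\text{\emph{(ii)}}\ \ r\in\prop{\ell}(p)\iff\varphi(r)\in\prop{L}(p)~.
\]
\end{definition}

Once (i) holds, the rest of the definition says that the Bayes risks agree.
This is the easy part of~\cite[Proposition 2]{ffw19}.
It suffices for us because we will always have $\varphi$ in hand.

\begin{lemma}\label{lem:risk}
Let $L$ be a surrogate and $\ell$ a discrete loss.
Suppose $\Sc$ is representative for $\ell$ and $\varphi:\Sc\to\reals^d$ is an injection satisfying \emph{(i)}.
Then $L$ embeds $\ell$ via $\varphi$ if and only if $\risk{L}=\risk{\ell}$.
\end{lemma}
\begin{proof}
Suppose $\varphi$ is an embedding.
Given $p$, pick $r\in\Sc\cap\prop{\ell}(p)$.
Then $\varphi(r)$ is optimal for $L$, so $\risk{L}(p)=\inprod{p}{L(\varphi(r))}=\inprod{p}{\ell(r)}=\risk{\ell}(p)$.
Conversely, if $\risk{L}=\risk{\ell}$, then $R_L(\varphi(r),p)=R_\ell(r,p)$ for all $r\in\Sc$ and all $p$.
This gives (ii), and $L$ is minimizable because $\Sc$ is representative.
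\end{proof}

\section{Embeddings and Polyhedral Losses}\label{sec:embed}

The two propositions of this section make up Theorem~\ref{thm:embed}.
We begin with a polyhedral loss, and keep one report for each way in which its affine pieces can be tied.

\begin{proposition}\label{prop:restrict}
A polyhedral loss $L:\reals^d\to\reals^\Y_+$ embeds $L|_\Sc$ for some finite $\Sc\subseteq\reals^d$.
\end{proposition}
\begin{proof}
Write $L(u)_y=\max_{f\in F_y}f(u)$, with $F_y$ a finite set of affine functions, and let
\[
H=\{f-f' : y\in\Y,\ f,f'\in F_y\}~.
\]
For each $Z\subseteq H$ whose members have a common zero, choose one such zero $s_Z$.
Let $\Sc$ be the finite set of chosen points.
Fix $p\in\simplex$, and put $g(u)=\inprod{p}{L(u)}$ and $m=\min_{s\in\Sc}g(s)$.
By Lemma~\ref{lem:risk}, with $\varphi$ the inclusion map, it suffices to show that $g\ge m$ everywhere.

Suppose not.
Among the points $u$ with $g(u)<m$, take one for which $Z=\{h\in H:h(u)=0\}$ is as large as possible.
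Then $u\ne s_Z$.
On the line through $u$ and $s_Z$, each member of $Z$ vanishes identically.
Each member of $H\setminus Z$ is nonzero at $u$, and so has at most one zero on the line.
These finitely many zeros cut the line into closed intervals; let $I$ be the one containing $u$.
No member of $H$ takes both signs on $I$, so each $F_y$ has a member that is largest throughout $I$.
Hence $g$ is affine on $I$.

Now use $g\ge0$.
If $I$ is the whole line, then $g$ is constant on it, and $g(s_Z)=g(u)<m$, contrary to the definition of $m$.
Otherwise $I$ is a segment or a ray, and $g$ attains its minimum over $I$ at an endpoint $v$.
Then $g(v)\le g(u)<m$, and $v$ is a zero of every member of $Z$ and of some member of $H\setminus Z$, contrary to the choice of $u$.
\end{proof}

In the other direction, we send the reports to the corners of a simplex and interpolate their loss vectors.

\begin{proposition}\label{prop:hinge}
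A discrete loss $\ell:\R\to\reals^\Y_+$ with $k=|\R|$ reports is embedded by a polyhedral loss on $\reals^{k-1}$.
\end{proposition}
\begin{proof}
Identify $\{u\in\reals^\R:\sum_r u_r=1\}$ with $\reals^{k-1}$ by dropping one coordinate, and define
\begin{equation}\label{eq:hinge}
L(u)=\sum_{r\in\R}(u_r)_+\,\ell(r)\ \in\ \reals^\Y_+~.
\end{equation}
Since $\ell\ge0$, we have $L(u)_y=\max_{T\subseteq\R}\sum_{r\in T}u_r\,\ell(r)_y$, so $L$ is polyhedral.
Let $\varphi(r)$ be the standard basis vector indexed by $r$.
Then $\varphi$ is injective on $\R$ and $L(\varphi(r))=\ell(r)$, so $\risk{L}\le\risk{\ell}$.
Also, for all $u$ and $p$,
\[
\inprod{p}{L(u)}\ \ge\ \sum_{r\in\R}(u_r)_+\,\risk{\ell}(p)\ \ge\ \risk{\ell}(p)~.
\]
Thus $\risk{L}=\risk{\ell}$, and Lemma~\ref{lem:risk} applies.
\end{proof}

Theorem~\ref{thm:embed} makes no claim about dimension, but the construction in~\cite{ffw19} achieves $d=n-1$, which is better when $k>n$.
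Appendix~\ref{app:dimension} gives a short proof of that refinement as well.

\section{Calibration via Safe Reports}\label{sec:link}

We turn to Theorem~\ref{thm:link}.
Let $L$ be a surrogate and $\ell:\R\to\reals^\Y_+$ a discrete loss with $k=|\R|$.
A link sees $u$ but not $p$, so we look for a report that does well under every $p$ for which $u$ does.

\begin{definition}[Safe report]
A report $r\in\R$ is \emph{safe} for $u\in\reals^d$ if $R_\ell(r,p)\le k\,R_L(u,p)$ for all $p\in\simplex$.
\end{definition}

\begin{lemma}\label{lem:safe}
If $\risk{L}=\risk{\ell}$, then every $u\in\reals^d$ has a safe report.
\end{lemma}
\begin{proof}
Suppose $u$ has none.
Then for each $r\in\R$ there is some $p_r\in\simplex$ with
\[
a_r:=R_\ell(r,p_r)>k\,R_L(u,p_r)\ge0~.
\]
The vector $x=\sum_r p_r/a_r$ is a positive multiple of a distribution.
Let $s\in\R$ be optimal for $\ell$ at that distribution.
As the Bayes risks agree, $\inprod{x}{\ell(s)}\le\inprod{x}{L(u)}$.
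Subtracting $\sum_r\risk{\ell}(p_r)/a_r=\sum_r\risk{L}(p_r)/a_r$ from both sides gives
\[
\sum_{r\in\R}\frac{R_\ell(s,p_r)}{a_r}\ \le\ \sum_{r\in\R}\frac{R_L(u,p_r)}{a_r}~.
\]
On the left, all terms are nonnegative and the term $r=s$ equals $1$.
On the right, each of the $k$ terms is less than $1/k$.
This is a contradiction.
\end{proof}

\begin{construction}[Safe link]\label{const:link}
Given $L$ and $\ell$ with $\risk{L}=\risk{\ell}$, fix an ordering of $\R$, and let $\psi(u)$ be the first report that is safe for $u$.
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
Lemma~\ref{lem:risk} gives $\risk{L}=\risk{\ell}$, so by Lemma~\ref{lem:safe} the safe link $\psi$ is defined everywhere.
Fix $p$.
Whenever $\psi(u)\notin\prop{\ell}(p)$,
\[
R_L(u,p)\ \ge\ \frac1k\,R_\ell(\psi(u),p)\ \ge\ \frac1k\min_{r\notin\prop{\ell}(p)}R_\ell(r,p)~.
\]
The last quantity does not depend on $u$, and it is positive because $\R$ is finite.
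\end{proof}

Both main theorems are now proved.
The rest of the paper records some by-products.

\paragraph{Remarks.}
This section did not use that $L$ is polyhedral, or even convex.
Any other choice among the safe reports would also serve.
In particular, $r$ is safe for $\varphi(r)$, so one may arrange that $\psi(\varphi(r))=r$.
Safety can be tested by a linear program: $r$ is safe for $u$ exactly when
\[
\max\big\{\inprod{p}{\ell(r)-kL(u)}+(k-1)t \ :\ p\in\simplex,\ t\le\inprod{p}{\ell(r')}\text{ for all }r'\in\R\big\}\le0~.
\]
When $L$ is continuous, the set of $u$ for which a given $r$ is safe is closed, so the link of Construction~\ref{const:link} is Borel measurable.

\paragraph{Regret transfer.}
Frongillo and Waggoner~\cite{fw21} proved that every calibrated link for a polyhedral surrogate satisfies a linear regret bound, and estimated its constant using Hoffman constants and the separation of the link.
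The safe link satisfies such a bound by construction:
\begin{equation}\label{eq:regret}
R_\ell(\psi(u),p)\le k\,R_L(u,p)\qquad\text{for all }u\in\reals^d,\ p\in\simplex~.
\end{equation}
The second example below shows that, as a function of $k$ alone, this constant cannot be lowered.

\section{Examples: Hinge Losses}

First take $\R=\Y=\{-1,1\}$, and let $\ell$ be twice the 0-1 loss.
With coordinates $u_{\pm1}=(1\pm t)/2$, formula~\eqref{eq:hinge} is the hinge loss $L(t)_y=(1-yt)_+$.
The report $1$ has positive regret only when $p_1<1/2$.
For such $p$ and $t\in[-1,1]$ we have $R_L(t,p)=\frac{1+t}{2}R_\ell(1,p)$, so on this interval $1$ is safe exactly when $t\ge0$.
It is safe for $t>1$, where $L(t)\ge\ell(1)$ in each coordinate, and unsafe for $t<-1$, as $p_1=0$ shows.
By symmetry, the safe link is the usual sign link.

Next let $\ell$ be the 0-1 loss on $k\ge2$ labels, with $L$ given by~\eqref{eq:hinge}, and let $u=(1/k,\dots,1/k)$.
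Given any link $\psi$, let $p$ be uniform on the $k-1$ labels other than $\psi(u)$.
The report $\psi(u)$ has regret $1/(k-1)$, and all others have regret $0$.
Since $L(u)$ is the average of the vectors $\ell(r)$, we get $R_\ell(\psi(u),p)=k\,R_L(u,p)>0$.
So for this surrogate no link improves on~\eqref{eq:regret}.

\section{From Indirect Elicitation to Calibration}

The final theorem in the body of~\cite{ffw19} follows by composing two links, as it does there.
A surrogate $L$ \emph{indirectly elicits} $\prop{\ell}$ if there is a map $\rho:\reals^d\to\R$ such that $u\in\prop{L}(p)$ implies $\rho(u)\in\prop{\ell}(p)$.

\begin{corollary}
If $\ell$ is discrete and a polyhedral loss $L$ indirectly elicits $\prop{\ell}$, then $L$ has a calibrated link with respect to $\ell$.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:restrict} and Theorem~\ref{thm:link}, there are a finite set $\Sc$ with $\risk{L|_\Sc}=\risk{L}$ and a link $\psi:\reals^d\to\Sc$ that is calibrated with respect to $L|_\Sc$.
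Fix $p$.
If $\rho(\psi(u))\notin\prop{\ell}(p)$, then $\psi(u)\notin\prop{L}(p)\cap\Sc=\prop{L|_\Sc}(p)$.
The regrets $R_L(u,p)$ of all such $u$ are therefore bounded away from zero, so $\rho\circ\psi$ is calibrated with respect to $\ell$.
\end{proof}

\section{Conclusions}

The embedding theorems need piecewise linearity only to find finitely many reports that attain the Bayes risk.
Calibration then follows from equality of Bayes risks and finiteness of the target.
The geometric analysis of~\cite{ffw19} yields further results that we have not addressed, such as a characterization of all calibrated links and the structure of minimum representative sets.
It would be useful to know, for structured problems with exponentially many reports, when a safe report can be found efficiently.

\appendix

\section{Embedding in Dimension $n-1$}\label{app:dimension}

This appendix is not used elsewhere.
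Its surrogate is that of~\cite[Theorem 4]{ffw19}, with the sign of $u$ reversed.
We name the embedded points explicitly, so that Lemma~\ref{lem:risk} applies.
We use one standard fact: a bounded intersection of finitely many closed halfspaces is the convex hull of a finite set~\cite[Theorem 19.1]{rock70}.

\begin{proposition}
Each discrete loss $\ell:\R\to\reals^\Y_+$ is embedded by a polyhedral loss on $\reals^{n-1}$.
\end{proposition}
\begin{proof}
Let $\ones$ be the all-ones vector, and for $u\in\reals^\Y$ set
\[
C(u)=\max_{p\in\simplex}\big(\risk{\ell}(p)-\inprod{p}{u}\big)~,
\qquad
L(u)=u+C(u)\ones~.
\]
Then $C(u)$ is the maximum of $t-\inprod{p}{u}$ over the set
$\{(p,t):p\in\simplex,\ 0\le t\le\inprod{p}{\ell(r)}\text{ for all }r\in\R\}$.
This set is the convex hull of finitely many points, so $C$ is a maximum of finitely many affine functions, and so is each coordinate of $L$.
For all $u$ and $p$,
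\[
\inprod{p}{L(u)}=\inprod{p}{u}+C(u)\ge\risk{\ell}(p)\ge0~.
\]
Taking $p$ to be a point mass shows that $L(u)\in\reals^\Y_+$.

Among the reports that are optimal at some $p$, keep one for each loss vector.
The resulting set $\Sc$ is representative, and $\ell$ is injective on it.
For $r\in\Sc$ we have $C(\ell(r))=-\min_p R_\ell(r,p)=0$, so $L(\ell(r))=\ell(r)$.

Finally, $L(u+c\ones)=L(u)$ for all $c\in\reals$.
Fix a label $y$, restrict $L$ to $\{u:u_y=0\}\cong\reals^{n-1}$, and put $\varphi(r)=\ell(r)-\ell(r)_y\ones$.
Then $L(\varphi(r))=\ell(r)$ on $\Sc$, so $\varphi$ is injective and $\risk{L}\le\risk{\ell}$.
The last display gives the reverse inequality, and Lemma~\ref{lem:risk} completes the proof.
\end{proof}

\end{document}
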